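# Learning Economic Model Predictive Control toward the Optimal Steady State of Stabilizable Lipschitz Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning economic model predictive control with a clustered kernel predictor is known to be recursively feasible and input-to-state stable. The stability estimate, however, is centered at the optimal steady state of the predictor, and its gain contains the learning error. We remove both offsets by running two Lipschitz regressions in closed loop. Under the existing tightening and terminal conditions, the new scheme retains recursive feasibility and an input-to-state stability estimate. Suppose further that the optimal steady state of the plant is unique and can be stabilized by admissible inputs, and that a Lipschitz constant of some, otherwise unknown, control Lyapunov function is given. Then the closed loop ultimately stays in a neighborhood of this steady state whose radius vanishes with the disturbance bound. Under an exact penalty condition, the bound can be replaced by the peak $d$ of the realized disturbance, so that convergence is exact when $d=0$. Under a quadratic growth condition and with $m$ inputs, the radius is $O(\sqrt d)$, and only $O(\rho^{-m}\log(1/\rho))$ time steps are spent at a distance above $\rho$, for small $\rho$ exceeding this radius. In the worst case, no deterministic controller improves the first order, and no convergent one improves the second by more than the logarithm.

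**Keywords:** Nonlinear systems · Economic predictive control · Online learning · Lipschitz regression · Stability

## 1 Introduction

Economic Model Predictive Control (EMPC) minimizes the operating cost of a constrained plant directly. Such a cost need not be smallest at an equilibrium, so stability has to be deduced from dissipativity [2] or enforced, for instance by a contraction constraint [3]. Both routes start from a model. When the model is learned from data, its error affects the feasibility of the predictions and also the location of the operating point.

Xiong, He and Du [1] dealt with the first effect. Their Learning EMPC (LEMPC) uses a discontinuous predictor obtained by Clustering and Kernel-based Lipschitz Regression (CKLR), with constraints tightened as in [4]. Their Theorems 3 and 4 give recursive feasibility and Input-to-State Stability (ISS). The estimate is centered at the optimal steady state of the predictor, and its gain is a function of a bound $\bar\mu$ on the sum of the learning error and the disturbance. An offset therefore remains even when no disturbance acts. The ISS proof also assumes a class-$\mathcal K$ bound on the economically optimal inputs, condition (37) in [1].

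Other learning schemes remove the offset in more special settings. An offline surrogate can stabilize a given equilibrium exactly if its error is proportional to the distance from that equilibrium [5]. Online Lipschitz interpolation has been combined with robust MPC in [6], and Zuliani et al. [7] proved convergence to the origin for such a scheme. Online setpoint optimization is available for dynamics that are linear in finitely many unknown parameters. In that setting, Degner et al. [8] bound the economic cost in terms of the best reachable steady state, and Köhler [9] bounds the cumulative tracking error under soft state constraints. Ho et al. [10] obtain finitely many mistakes for a prescribed objective, given a robust controller for every candidate model.

The optimum of the plant itself is also the goal of real-time optimization. Modifier adaptation [11] uses plant gradients to match first-order optimality conditions. Nešić et al. [12] obtain practical global convergence by waiting for a stable plant to settle at each trial input. We know of no earlier LEMPC result that reaches the global steady-state optimum of a nonparametric, possibly unstable plant under hard constraints and arbitrary bounded disturbances.

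We add to the CKLR predictor two functions that are learned along the closed-loop trajectory. One rules out candidate steady states, and the other supplies the contraction constraint. This leads to three results.

1) Recursive feasibility and an ISS estimate hold under the accuracy condition of [1], on at least the same domain, and without condition (37) of [1] (Theorem 1).

2) If the optimal steady state of the plant is unique and $\lambda$-stabilizable for a known $\lambda$ (Definition 1), the ultimate bound is centered at that steady state and has no learning-error term. The time spent outside the bound is estimated explicitly (Theorem 2). Stabilizability for some $\lambda$ is necessary for finite-gain stabilization by admissible inputs even when the plant is known (Proposition 1). A cost bound holds against any $\lambda$-stabilizable steady state, for Lipschitz costs and a suitable tuning (Theorem 3).

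3) Under quadratic growth, the ultimate bound has the best worst-case order among deterministic controllers. The time estimate is optimal up to one logarithm among those that converge without disturbances (Corollary 1 and Theorem 4).

Several ingredients are borrowed. Separate models for safety and performance appear in [6, 13]. Our reference selection adapts the Piyavskii–Shubert method [14], and sums of covering numbers and hidden-bump lower bounds come from its analysis [15]. Raising a lower estimate of a value function along a trajectory goes back to Korf [16]; see [17] for an episodic Lipschitz version. Estimating an unknown disturbance level through the control criterion is due to Sokolov [18]. The new step is a value estimate that is learned jointly in the state, the input and the reference. It remains valid when the reference moves, so the plant needs neither resets nor a known stabilizing law.

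Section 2 states the problem and Section 3 develops the learning rule. Section 4 contains the controller and its analysis, Section 5 gives examples and lower bounds, and Section 6 concludes.

***Notation:*** $\|\cdot\|$ is the Euclidean norm, $\mathcal B(r)$ is the closed ball of radius $r$ about the origin, and $I_a^b=\{a,\dots,b\}$. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $\#$ denotes cardinality. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [19]. We write $w=(x,u)$, and $z^x$ is the state component of a pair $z$.

## 2 Problem description and preliminaries

The plant and its constraint are

$$x_{k+1}=f(x_k,u_k)+\delta_k,\qquad w_k=(x_k,u_k)\in\mathcal Z. \tag{1}$$

The state $x_k\in R^n$ is measured, $u_k\in R^m$, the map $f$ is unknown, and $\mathcal Z$ is compact with diameter $D$. The economic stage cost $L_e$ is known and continuous. A *steady state* is a pair $z\in\mathcal Z$ with $f(z)=z^x$.

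**Assumption 1.** The map $f$ is Lipschitz on $\mathcal Z$ with a known constant $L_f\ge1$, and $\|\delta_k\|\le\bar\delta$ for a known $\bar\delta>0$. The set $\mathcal Z$ is a union of closed cells $\mathcal Z_1,\dots,\mathcal Z_K$. On $\mathcal Z_j$ a continuous predictor $\hat f_j$ is given, which is Lipschitz in $x$ with constant $L>0$ and satisfies $\|f-\hat f_j\|+\bar\delta\le\bar\mu$.

These are the properties of the CKLR predictor used in [1]. Put $\bar\mu_i=\sum_{p=0}^{i-1}L^p\bar\mu$ and $\mathcal Z_{j,i}=\mathcal Z_j\ominus(\mathcal B(\bar\mu_i)\times\{0\})$, and fix a horizon $N\ge1$.

**Assumption 2.** The auxiliary costs $L_a$ and $E_a$ are continuous, and the following conditions hold.

(a) On $\mathcal Z$, the function $L_a$ is $c_L$-Lipschitz in $x$, and $L_a(x,u)\ge\gamma_0(\|x\|)$ with $\gamma_0\in\mathcal K_\infty$.

(b) The function $E_a$ is positive definite and $c_E$-Lipschitz on $X_p=\{E_a\le\alpha_p\}$, with $c_E>0$. The terminal set is $X_f=\{E_a\le\alpha_N\}$, where $\alpha_N>0$ and

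$$c_EL^{N-1}\bar\mu+\alpha_N\le\alpha_p. \tag{2}$$

(c) There are an index $j_0$ and a law $K_{\hat f}$ such that, for $x\in X_p$ and $w=(x,K_{\hat f}(x))$, we have $w\in\mathcal Z_{j_0,N-1}$, $\hat f_{j_0}(w)\in X_f$ and $E_a(\hat f_{j_0}(w))\le E_a(x)-L_a(w)$.

These are the terminal conditions of [1] without (37), and (2) is condition (47) there. In [1] the origin is the optimal steady state of the predictor.

A *plan* $\pi$ from $x$ consists of states, inputs and cell indices such that

$$\hat x_0=x,\qquad \hat x_{i+1}=\hat f_{j_i}(\hat x_i,\hat u_i),\quad(\hat x_i,\hat u_i)\in\mathcal Z_{j_i,i}\quad(i\in I_0^{N-1}),\qquad\hat x_N\in X_f.$$

Its costs are

$$J_e(\pi)=\sum_{i=0}^{N-1}L_e(\hat x_i,\hat u_i),\qquad J_a(\pi)=E_a(\hat x_N)+\sum_{i=0}^{N-1}L_a(\hat x_i,\hat u_i).$$

Let $\mathbf X_N$ be the set of states from which a plan exists, and let $V_a^*(x)$ be the least value of $J_a$ over the plans from $x$. A plan may use either branch of the predictor on an interface. Hence the plans from $x$ form a compact set, and $\mathbf X_N$ contains the feasible domain of [1].

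The next lemma is the shifting argument of [1, 4]. Put $\chi=c_EL^{N-1}+c_L\sum_{i=0}^{N-2}L^i$.

**Lemma 1.** Under Assumptions 1 and 2, let $\pi$ be a plan from $x$ and let $\|x^+-\hat x_1\|=\mu\le\bar\mu$. Then $x^+\in\mathbf X_N$ and

$$V_a^*(x^+)\le J_a(\pi)-L_a(x,\hat u_0)+\chi\mu.$$

**Proof.** Set $y_0=x^+$ and $y_{i+1}=\hat f_{j_{i+1}}(y_i,\hat u_{i+1})$ for $i\in I_0^{N-2}$. Since $\bar\mu_i+L^i\bar\mu=\bar\mu_{i+1}$, induction gives $(y_i,\hat u_{i+1})\in\mathcal Z_{j_{i+1},i}$ for $i\le N-2$, and $\|y_i-\hat x_{i+1}\|\le L^i\mu$ for $i\le N-1$.

The segment from $\hat x_N$ to $y_{N-1}$ lies in $X_p$. Otherwise, at its first exit point, the Lipschitz bound and (2) would give $E_a<\alpha_p$, contradicting continuity. Appending $K_{\hat f}(y_{N-1})$ therefore yields a plan from $x^+$. Its first $N-1$ stage costs exceed the corresponding costs of $\pi$ by at most $c_L\mu\sum_{i=0}^{N-2}L^i$ in total. Its last two terms sum to at most $E_a(y_{N-1})\le E_a(\hat x_N)+c_EL^{N-1}\mu$. $\Box$

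Fix $\alpha\in(0,1]$ and $b\ge0$. A plan from $x$ is *admissible* if

$$J_a(\pi)-L_a(x,\hat u_0)\le\max\{V_a^*(x)-\alpha L_a(x,\hat u_0),\,b\}. \tag{3}$$

The level $b$ leaves room for learning near the origin, and a large $b$ makes (3) inactive. Let $U(x)$ be the set of first inputs of admissible plans. For $x\in\mathbf X_N$ this set is compact, and it is nonempty because a minimizer of $J_a$ satisfies (3). By Lemma 1, inputs in $U(x)$ keep the plant in $\mathbf X_N$.

**Definition 1.** Let $\lambda\ge1$. A steady state $w^\circ=(x^\circ,u^\circ)$ with $x^\circ\in\mathbf X_N$ is *$\lambda$-stabilizable* if there is a $\lambda$-Lipschitz function $W:R^n\to R_{\ge0}$ with $W(x^\circ)=0$ such that, for each $x\in\mathbf X_N$, some $u\in U(x)$ satisfies

$$\|(x,u)-w^\circ\|+W(f(x,u))\le W(x). \tag{4}$$

The controller will use the number $\lambda$. It knows neither $w^\circ$, nor $W$, nor the inputs that achieve (4).

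## 3 Online Lipschitz learning

### 3.1 The two regressors

Choose a weight $\nu>0$ and a resolution $\varepsilon\in[0,\bar\delta]$, and set

$$\eta=\frac1{12\lambda},\qquad A=28\lambda^2L_f.$$

We maintain continuous functions $S_k$ on $\mathcal Z$ and $Q_k$ on $\mathcal Z\times\mathcal Z$, starting from

$$S_0(z)=\varepsilon,\qquad Q_0(w,z)=\|w-z\|.$$

The value $S_k(z)$ measures the evidence that $z$ is not a stabilizable steady state. The value $Q_k(w,z)$ is an optimistic estimate of the cost of steering from $w$ to $z$.

The reference at time $k$ is

$$z_k\in\arg\min\Big\{L_e(z)+\nu S_k(z):\ z\in\mathcal Z,\ S_k(z)\le\max\{\bar\delta,\min_{\mathcal Z}S_k\}\Big\}, \tag{5}$$

with $z_k=z_{k-1}$ whenever $S_k=S_{k-1}$. Define

$$s_k=S_k(z_k),\qquad V_k(x,z)=\min_{u\in U(x)}Q_k((x,u),z),\qquad v_k=V_k(x_k,z_k).$$

The applied input may be any $u_k$ that satisfies

$$u_k\in U(x_k),\qquad Q_k(w_k,z_k)\le(1+\eta)v_k. \tag{6}$$

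Section 4 uses this freedom for economic optimization.

### 3.2 Update rule

Once $x_{k+1}$ has been measured, compute

$$\tau_k=\max\left\{\frac{\|x_{k+1}-z_k^x\|-L_f\|w_k-z_k\|}{2L_f},\ \frac{v_k-\lambda\|x_k-z_k^x\|}{6\lambda^2}\right\},\qquad h_k=\max\Big\{4s_k,\ \frac{v_k}{12\lambda^2},\ \tau_k\Big\}. \tag{7}$$

The first entry of $\tau_k$ tests whether $z_k$ is a steady state, and the second tests whether it is stabilizable. We call $h_k$ the *scale* of step $k$.

**Algorithm 1: Learning step (online).** Exactly one of the following cases applies. A function that is not modified is carried over to time $k+1$.

- *Resting step:* $h_k=4s_k$. Nothing is modified.
- *Contracting step:* $h_k=v_k/(12\lambda^2)>4s_k$ and $V_k(x_{k+1},z_k)\le(1-\eta)v_k$. Nothing is modified.
- *$Q$-update:* $h_k=v_k/(12\lambda^2)>4s_k$ and $V_k(x_{k+1},z_k)>(1-\eta)v_k$. Set
$$Q_{k+1}(w,z)=\max\big\{Q_k(w,z),\ (1+2\eta)v_k-(1+\lambda L_f)\|w-w_k\|-5\lambda^2\|z-z_k\|\big\}.$$
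- *$S$-update:* the remaining case, in which $h_k=\tau_k>4s_k$. Set
$$S_{k+1}(z)=\max\{S_k(z),\ \tau_k-\|z-z_k\|\}.$$

Each update stores one cone. After a contracting step, $z_{k+1}=z_k$ and $v_{k+1}\le(1-\eta)v_k$.

### 3.3 Properties of the regressors

In this subsection Assumptions 1 and 2 hold, $x_0\in\mathbf X_N$, and the inputs satisfy (6). We put

$$d_0=\max\{\varepsilon,\ \sup_k\|\delta_k\|\}$$

and let $d$ be any number in $[d_0,\bar\delta]$.

**Lemma 2.** At every step,

$$\|w_k-z_k\|\le\tfrac{13}{12}v_k\le13\lambda^2h_k,\qquad\|x_{k+1}-z_k^x\|\le15\lambda^2L_fh_k,\qquad\|f(z_k)-z_k^x\|\le Ah_k+d. \tag{8}$$

At contracting steps and $Q$-updates, moreover,

$$v_k\le2\lambda\|x_k-z_k^x\|. \tag{9}$$

**Proof.** The first estimate follows from $Q_k\ge Q_0$, (6) and $\eta\le1/12$. By (7), $\|x_{k+1}-z_k^x\|\le2L_fh_k+L_f\|w_k-z_k\|$, which gives the second. The third follows from $\|f(z_k)-x_{k+1}\|\le L_f\|w_k-z_k\|+d$. At contracting steps and $Q$-updates we have $\tau_k\le v_k/(12\lambda^2)$. Hence $v_k-\lambda\|x_k-z_k^x\|\le v_k/2$, which is (9). $\Box$

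The next lemma is the key estimate. Errors caused by disturbances and by wrong references do not accumulate, however many updates are made.

**Lemma 3.** Let $w^\circ$ be $\lambda$-stabilizable and put $\theta(z)=\|z-w^\circ\|+d$. For all $k$, $x\in\mathbf X_N$ and $z\in\mathcal Z$,

$$V_k(x,z)\le\lambda\|x-x^\circ\|+5\lambda^2\theta(z), \tag{10}$$

$$s_k\le\bar\delta,\qquad L_e(z_k)+\nu s_k\le L_e(w^\circ)+\nu d, \tag{11}$$

$$\max\{\tau_k,\ v_k/(12\lambda^2)\}\le D+d. \tag{12}$$

**Proof.** The function $Q^\circ(w)=\|w-w^\circ\|+W(f(w))$ is nonnegative and $(1+\lambda L_f)$-Lipschitz on $\mathcal Z$. We prove by induction that

$$S_k(w^\circ)\le d,\qquad Q_k(w,z)\le Q^\circ(w)+5\lambda^2\theta(z)\quad(w,z\in\mathcal Z). \tag{13}$$

For $k=0$ this follows from $\varepsilon\le d$ and the triangle inequality. Assume (13) at time $k$. By (4),

$$V_k(x,z)\le W(x)+5\lambda^2\theta(z), \tag{14}$$

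which implies (10). Since $S_k(w^\circ)\le d\le\bar\delta$, the point $w^\circ$ is feasible in (5), and (11) follows.

Write $\theta=\theta(z_k)$ and $e=\|w_k-z_k\|$. From (10),

$$v_k\le\lambda\|x_k-z_k^x\|+6\lambda^2\theta.$$

From $f(w^\circ)=x^\circ$,

$$\|x_{k+1}-z_k^x\|\le L_fe+(L_f+1)\|z_k-w^\circ\|+d\le L_fe+2L_f\theta.$$

Thus $\tau_k\le\theta$. Together with (10), this gives (12). It also gives $\tau_k-\|w^\circ-z_k\|\le d$, so an $S$-update preserves (13).

Now consider a $Q$-update. We claim that

$$(1+2\eta)v_k\le Q^\circ(w_k)+5\lambda^2\theta. \tag{15}$$

By (9), $v_k\le2\lambda e$. If $e\le2\lambda\theta$, then $(1+2\eta)v_k\le\frac76\cdot4\lambda^2\theta\le5\lambda^2\theta$, and (15) holds.

If $e>2\lambda\theta$, the failed contraction test and (14) give

$$(1-\eta)v_k<W(f(w_k))+\lambda d+5\lambda^2\theta.$$

In addition, $3\eta v_k\le e/2$ and $\lambda d+\|z_k-w^\circ\|\le\lambda\theta<e/2$. Therefore

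$$3\eta v_k+\lambda d\le e-\|z_k-w^\circ\|\le\|w_k-w^\circ\|.$$

Adding the last two displays proves (15).

The slopes of the new cone in $w$ and $z$ are Lipschitz constants of $Q^\circ$ and $5\lambda^2\theta(\cdot)$, respectively. By (15), the whole cone therefore lies below $Q^\circ(w)+5\lambda^2\theta(z)$. This proves (13) at time $k+1$. $\Box$

**Lemma 4.** There is a number $M_0$, depending only on $n+m$, $\lambda$ and $L_f$, with the following property. For every $\sigma>0$ and every ball of radius $6A\sigma$, at most $M_0$ updates have $h_k\in(\sigma,2\sigma]$ and $z_k$ in that ball.

**Proof.** The functions $S_k$ and $Q_k$ increase with $k$. If $j<k$ are two such $S$-updates, then

$$\sigma-\|z_k-z_j\|<\tau_j-\|z_k-z_j\|\le s_k<h_k/4\le\sigma/2.$$

Their references are thus more than $\sigma/2$ apart.

If $j<k$ are two such $Q$-updates, then (6) gives

$$(1+2\eta)v_j-(1+\lambda L_f)\|w_k-w_j\|-5\lambda^2\|z_k-z_j\|\le(1+\eta)v_k.$$

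Consequently,

$$(1+\eta)|v_k-v_j|+(1+\lambda L_f)\|w_k-w_j\|+5\lambda^2\|z_k-z_j\|\ge\eta v_j>\lambda\sigma.$$

The triples $(v_k,w_k,z_k)\in R^{2(n+m)+1}$ are therefore separated by a fixed multiple of $\sigma$. They also lie in a set whose diameter is a fixed multiple of $\sigma$, because $0\le v_k\le24\lambda^2\sigma$ and $\|w_k-z_k\|\le26\lambda^2\sigma$. Both multiples depend only on $\lambda$ and $L_f$. Comparing volumes bounds the number of updates of each kind. $\Box$

## 4 LEMPC algorithm

### 4.1 Algorithm design

At time $k$ the economic problem is

$$\min_\pi J_e(\pi)\quad\text{s.t.}\quad\pi\text{ is an admissible plan from }x_k,\qquad Q_k((x_k,\hat u_0),z_k)\le(1+\eta)v_k. \tag{16}$$

The offline predictor secures the constraints through admissibility. The last inequality is the learned contraction constraint.

**Algorithm 2: LEMPC with online learning.**

- Step 1 (offline). Compute the predictor, the tightened cells and the terminal ingredients. Choose $\alpha,b,\lambda,\nu,\varepsilon$, and set $k=0$.
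- Step 2. Determine $z_k$ from (5), and compute $V_a^*(x_k)$ and $v_k$.
- Step 3. Solve (16) and apply $u_k=\hat u_0$.
- Step 4. Measure $x_{k+1}$, run Algorithm 1, increase $k$, and go to Step 2.

All problems are finite-dimensional. The analysis takes their solutions to be global minimizers.

### 4.2 Stability analysis

Let $\mu_k\le\bar\mu$ be the distance between $x_{k+1}$ and the state $\hat x_1$ predicted at time $k$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $x_0\in\mathbf X_N$. Then all problems in Algorithm 2 are feasible at all times, and $w_k\in\mathcal Z$ and $x_k\in\mathbf X_N$ for all $k$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of $b,\lambda,\nu,\varepsilon$, such that

$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma\big(b+\sup_j\mu_j\big). \tag{17}$$

**Proof.** Problem (5) is always feasible. If $x_k\in\mathbf X_N$, an admissible plan that attains $v_k$ is feasible for (16). Lemma 1 and (3) then give $x_{k+1}\in\mathbf X_N$ and

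$$V_a^*(x_{k+1})\le\max\{V_a^*(x_k)-\alpha\gamma_0(\|x_k\|),\,b\}+\chi\mu_k. \tag{18}$$

On $X_f$, which is a neighborhood of the origin, the terminal law gives $V_a^*(x)\le E_a(x)\le c_E\|x\|$. Since $V_a^*$ is bounded on $\mathbf X_N$, there is $c>0$ with

$$\gamma_0(\|x\|)\le V_a^*(x)\le c\|x\|\qquad(x\in\mathbf X_N).$$

Put $\mu=\sup_j\mu_j$, $a_k=V_a^*(x_k)$ and $\ell=\max\{b,\ c\gamma_0^{-1}(2\chi\mu/\alpha)\}+\chi\mu$. Distinguishing whether or not $\alpha\gamma_0(a_k/c)\ge2\chi\mu$, we obtain from (18)

$$a_{k+1}\le\max\{a_k-\tfrac\alpha2\gamma_0(a_k/c),\ \ell\}.$$

Thus $a_k$ decreases by at least $\frac\alpha2\gamma_0(a_k/c)$ per step until it is at most $\ell$, and it stays at most $\ell$ afterwards. The usual comparison argument [19] gives $a_k\le\max\{\hat\beta(a_0,k),\ell\}$, where $\hat\beta\in\mathcal{KL}$ depends only on $\alpha,\gamma_0,c$. The two bounds on $V_a^*$ yield (17). $\Box$

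For $b$ at most a multiple of $\bar\mu$, Theorem 1 gives the conclusions of Theorems 3 and 4 in [1]. It holds even if $\lambda$ is chosen wrongly. We now turn to the optimum of the plant.

**Assumption 3.** The cost $L_e$ has a unique minimizer $w^*=(x^*,u^*)$ among the steady states of $f$, and $w^*$ is $\lambda$-stabilizable.

Measure the optimality of a pair $z\in\mathcal Z$ by

$$\Delta(z)=\max\big\{\|f(z)-z^x\|,\ (L_e(z)-L_e(w^*))/\nu\big\}.$$

This continuous function vanishes only at $w^*$. By compactness, $t\mapsto\max\{\|z-w^*\|:\Delta(z)\le t\}$ is bounded and tends to zero with $t$. Taking a concave majorant, we can choose a concave $\omega\in\mathcal K_\infty$ with

$$\omega(t)\ge t,\qquad\|z-w^*\|\le\omega(\Delta(z))\quad(z\in\mathcal Z).$$

Let $P(t)$ be the least number of closed balls of radius $t$ that cover $\{z\in\mathcal Z:\Delta(z)\le t\}$. For a given $\nu$, neither $\omega$ nor $P$ involves the predictor, and the controller uses neither.

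The optional *exact penalty condition* is

$$L_e(z)+\frac{\nu}{8A}\|f(z)-z^x\|\ge L_e(w^*)\qquad(z\in\mathcal Z). \tag{19}$$

If the steady-state problem admits any finite exact penalty weight, (19) holds for all large $\nu$.

**Theorem 2.** Let Assumptions 1–3 hold and let $x_0\in\mathbf X_N$. Take $d=d_0$ if (19) holds, and $d=\bar\delta$ otherwise. Put $B=420\lambda^4L_f$. For every $r>0$ with $r\ge12d$, the closed loop under Algorithm 2 satisfies

$$\#\{k:\|w_k-w^*\|>B\,\omega(r)\}\le Mq\sum_{i=0}^{q-1}P(2^ir),\qquad q=\lceil\log_2(1+D/r)\rceil, \tag{20}$$

where $M$ depends only on $n+m$, $\lambda$ and $L_f$. Consequently,

$$\limsup_{k\to\infty}\|w_k-w^*\|\le B\,\omega(12d). \tag{21}$$

In particular, if (19) holds, $\varepsilon=0$ and $\delta_k\equiv0$, then $w_k\to w^*$.

**Proof.** We apply Lemma 3 with $w^\circ=w^*$. By (8) and (11),

$$\Delta(z_k)\le Ah_k+d\qquad\text{for all }k. \tag{22}$$

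*Step 1: resting steps have scale at most $r$.* If $d=\bar\delta$, then $h_k=4s_k\le4d$ by (11). If (19) holds, then (8), (11) and $h_k=4s_k$ give

$$\nu s_k\le\nu d+\frac{\nu}{8A}(4As_k+d).$$

Hence $s_k\le3d$ and $h_k\le12d\le r$.

*Step 2: few updates have scale above $r$.* Call these updates *large*, and let $n_r$ be their number. By (12), every update has $h_k\le D+d\le2^qr$. A large update therefore has $h_k\in(\sigma,2\sigma]$ with $\sigma=2^ir$ for some $i\in I_0^{q-1}$.

Choose the integer $i_0$ with $3A\le2^{i_0}<6A$. By (22), such an update has $\Delta(z_k)\le3A\sigma\le2^{i_0}\sigma$. Its reference thus lies in one of $P(2^{i+i_0}r)$ fixed balls of radius less than $6A\sigma$. Lemma 4 gives

$$n_r\le M_0\sum_{i=0}^{q-1}P(2^{i+i_0}r)\le M_0\sum_{i=0}^{q-1}P(2^ir). \tag{23}$$

The second inequality holds because $P\ge1$ and $P(2^ir)=1$ for $i\ge q$.

*Step 3: two elementary estimates.* Call a reference $z$ *close* if $\|z-w^*\|\le(A+1)\omega(r)$. Call step $k$ *good* if $\|w_k-w^*\|\le B\omega(r)$, and *bad* otherwise.

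If $h_k\le r$, then (22) and the concavity of $\omega$ show that $z_k$ is close. Using (8) and $r\le\omega(r)$, we obtain

$$h_k\le r\quad\Longrightarrow\quad z_k\text{ is close and }\|x_{k+1}-x^*\|\le2A\,\omega(r). \tag{24}$$

Since $B=15\lambda^2A$, the first estimate in (8) also gives

$$z_k\text{ close and }v_k\le12\lambda^2A\,\omega(r)\quad\Longrightarrow\quad\text{step }k\text{ is good}. \tag{25}$$

*Step 4: each block contains few bad steps.* Divide time into blocks by cutting after every step that is not contracting. Within a block the reference is constant, and $v_k$ shrinks at least by the factor $1-\eta$ from one step to the next.

Let $T=\lceil12\lambda\ln(1+D/r)\rceil$. By (12), a block starts with $v_k\le12\lambda^2(D+r)$. From its $(T+1)$st step on, it therefore has $v_k\le12\lambda^2r$. If the block has more than $T+1$ steps, its $(T+1)$st step is contracting and so has scale at most $r$. By (24) the reference of the block is close, and by (25) that step and all later ones are good. Thus every block contains at most $T+1\le11\lambda q$ bad steps, and the reference of an infinite block is close.

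*Step 5: most blocks contain no bad step.* Consider a block other than the first, and suppose that neither it nor its predecessor ends with a large update. By Step 1, the predecessor ends with a step of scale at most $r$. So does the block itself, if it is finite. By (24) and Step 4, the reference of the block is close and its first state is within $2A\omega(r)$ of $x^*$. At its first step, (10) gives

$$v_k\le2\lambda A\,\omega(r)+5\lambda^2(A+2)\omega(r)\le12\lambda^2A\,\omega(r).$$

Since $v_k$ does not increase within the block, (25) shows that all its steps are good.

At most $2n_r+1$ blocks remain. Hence there are at most $11\lambda q(2n_r+1)$ bad steps, and (23) proves (20) with $M=11\lambda(2M_0+1)$. To obtain (21), take $r=12d$ if $d>0$, and let $r\downarrow0$ if $d=0$. $\Box$

**Remark 1.** The learning error $\bar\mu$ does not appear in (20) or (21). The predictor matters only through (2) and the admissible inputs, that is, through $\lambda$. The factor $B$ does not depend on the dimensions, whereas the bound on $M$ is exponential in $n+m$.

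### 4.3 Economic performance

A positive resolution gives finite memory and a cost bound that is linear in the disturbance. Neither Assumption 3 nor (19) is needed here.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $x_0\in\mathbf X_N$. Suppose that $L_e$ is $c_e$-Lipschitz on $\mathcal Z$, that $\nu\ge5\lambda Ac_e$, and that $\varepsilon>0$. If a $\lambda$-stabilizable steady state exists, Algorithm 2 makes finitely many updates. Moreover, for all sufficiently large $k$ and every $\lambda$-stabilizable $w^\circ$,

$$L_e(w_k)\le L_e(w^\circ)+\nu\max\{\varepsilon,\ \sup_j\|\delta_j\|\}.$$

**Proof.** Take $d=d_0$. By $s_k\ge\varepsilon$ and (12), every update has $4\varepsilon<h_k\le D+d$. Finitely many dyadic intervals cover this range, and $\mathcal Z$ is bounded. Lemma 4 therefore shows that the number of updates is finite.

After the last update, $z_k=z$ and $s_k=s\ge\varepsilon$ are constant, and every step is resting or contracting. A contracting step requires $v_k>48\lambda^2s$, so a resting step eventually occurs. From then on, each step falls under one of three cases.

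- A resting step has $v_k\le48\lambda^2s$.
- A contracting step that follows a resting step has $v_k\le120\lambda^3L_fs$, by (8) and (9).
- A step that follows a contracting step has $v_k\le v_{k-1}$.

By induction, $v_k\le120\lambda^3L_fs$. Then (8) gives $\|w_k-z\|\le130\lambda^3L_fs\le5\lambda As$. Hence $L_e(w_k)\le L_e(z)+\nu s$, and (11) completes the proof. $\Box$

### 4.4 Verification of stabilizability

Part (a) below shows that Definition 1 asks only for what finite-gain stabilization would require if $f$ were known. Part (b) reduces it to a local property.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $w^\circ$ be a steady state with $x^\circ\in\mathbf X_N$.

(a) The pair $w^\circ$ is $\lambda$-stabilizable for some $\lambda$ if and only if the following holds. There are a feedback $\kappa(x)\in U(x)$, possibly discontinuous, and constants $c>0$ and $\delta'\in(0,\bar\delta]$ such that all closed-loop trajectories from $\mathbf X_N$ with $\|\delta_k\|\le\delta'$ satisfy

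$$\sum_{k=0}^T\|(x_k,\kappa(x_k))-w^\circ\|\le c\Big(\|x_0-x^\circ\|+\sum_{k=0}^{T-1}\|\delta_k\|\Big)\qquad(T\ge0). \tag{26}$$

(b) Let $W_0\ge0$ be $\lambda_0$-Lipschitz with $\lambda_0\ge1$ and $W_0(x^\circ)=0$, and let $\Omega=\{W_0\le c_0\}$ with $c_0>0$. Suppose that a law $\kappa_0$ satisfies $(x,\kappa_0(x))\in\mathcal Z$ and (4), with $W=W_0$, on $\Omega$. If

$$\{x:\gamma_0(\|x\|)\le2\chi\bar\mu\}\subseteq\Omega,\qquad E_a\le\min\{b,\alpha_N\}\ \text{ on }\Omega\oplus\mathcal B(\bar\mu),$$

then $w^\circ$ is $\lambda$-stabilizable for some $\lambda$.

**Proof.** (a) Summing (4) along a trajectory gives (26) with $c=\lambda$.

For the converse, take any finite sequence $y_0,\dots,y_T$ in $\mathbf X_N$ and put $\zeta_k=y_{k+1}-f(y_k,\kappa(y_k))$. Split the sequence wherever $\|\zeta_k\|>\delta'$, and apply (26) to each piece. Each new piece starts within distance $D<D\|\zeta_k\|/\delta'$ of $x^\circ$. Hence (26) holds for every such sequence, with $\zeta_k$ in place of $\delta_k$ and $\lambda=\max\{1,c,cD/\delta'\}$ in place of $c$.

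Following the available-storage construction of Willems [20], define

$$W(x)=\sup\Big\{\sum_{k=0}^T\|(y_k,\kappa(y_k))-w^\circ\|-\lambda\|y_0-x\|-\lambda\sum_{k=0}^{T-1}\|\zeta_k\|\Big\},$$

where the supremum runs over all such sequences and the empty sequence contributes zero. Then $0\le W(x)\le\lambda\|x-x^\circ\|$, and $W$ is $\lambda$-Lipschitz as a supremum of $\lambda$-Lipschitz functions. Prepending $x\in\mathbf X_N$ to the sequences that define $W(f(x,\kappa(x)))$ proves (4).

(b) For $x\in\Omega$, the successor predicted under $\kappa_0(x)$ lies in $\Omega\oplus\mathcal B(\bar\mu)\subseteq X_f$. Continuing with the terminal law gives a plan for which the left side of (3) is at most $b$. Thus $\kappa_0(x)\in U(x)$.

Let $\kappa=\kappa_0$ on $\Omega$. Elsewhere, let $\kappa$ be the first input of a minimizer of $J_a$. Outside $\Omega$, Lemma 1 shows that $V_a^*$ falls by at least $\chi\bar\mu$ per step, so $\Omega$ is reached within a uniformly bounded time $T_0$. On $\Omega$, (4) gives $W_0(f(x,\kappa_0(x)))\le(1-1/\lambda_0)W_0(x)$. Hence $\Omega$ is invariant for $\delta'=\min\{\bar\delta,c_0/\lambda_0^2\}$.

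For $x_0\in\Omega$, (26) holds with $c=\lambda_0$. For $x_0\notin\Omega$, the left side of (26) is at most $(T_0+\lambda_0)D+\lambda_0\sum_k\|\delta_k\|$, while $\|x_0-x^\circ\|>c_0/\lambda_0$. Thus (26) holds with a larger $c$, and part (a) applies. $\Box$

Part (b) requires the local region of attraction to absorb the offline error, and the terminal set and the level $b$ to contain that region.

## 5 Examples

### 5.1 Plants with quadratic growth

Suppose that there are a Lipschitz map $\xi:R^m\to R^n$ and constants $c_1,c_3>0$ and $c_2\ge0$ such that, on $\mathcal Z$,

$$\|x-\xi(u)\|\le c_1\|f(x,u)-x\|,\qquad L_e(x,u)+c_2\|f(x,u)-x\|\ge L_e(w^*)+c_3\|u-u^*\|^2. \tag{27}$$

This says that the steady states are regularly parametrized by the input and that the optimum is nondegenerate.

**Corollary 1.** Let Assumptions 1–3 and (27) hold, with $x_0\in\mathbf X_N$, $\varepsilon=0$ and $\nu\ge8Ac_2$. Put $d=\sup_k\|\delta_k\|$. Then

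$$\limsup_{k\to\infty}\|w_k-w^*\|\le C\sqrt d,\qquad\#\{k:\|w_k-w^*\|>\rho\}\le C\rho^{-m}\log(1/\rho)$$

for all $\rho\in(0,1/2]$ with $\rho\ge C\sqrt d$. The constant $C$ depends only on $n,m,D,\lambda,L_f,\nu$ and the constants in (27), including the Lipschitz constant of $\xi$.

**Proof.** Condition (27) implies (19) and $\xi(u^*)=x^*$. If $\Delta(x,u)\le t$, then

$$\|u-u^*\|^2\le(\nu+c_2)t/c_3,\qquad\|x-\xi(u)\|\le c_1t.$$

Since $\mathcal Z$ is bounded, we may take $\omega(t)=C_1\sqrt t+t$. The first claim follows from (21) and $\|w_k-w^*\|\le D$.

The inputs of pairs with $\Delta\le t$ can be covered by $O(1+t^{-m/2})$ balls of radius $t$. Over each of these balls, the pairs form a set of diameter $O(t)$. Hence $P(t)=O(1+t^{-m/2})$. Choose $r=c\rho^2$ with $c$ so small that $B\omega(r)\le\rho$. Then $r\ge12d$ if $C$ is large enough. In (20), $q=O(\log(1/\rho))$ and the sum is $O(q+\rho^{-m})=O(\rho^{-m})$. $\Box$

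The exponent is the number of inputs, although the unknown map has $n+m$ arguments.

For an unstable and nonsmooth instance, let

$$f(x,u)=2x+u+\psi(x,u),\qquad\mathcal Z=[-1,1]\times[-3,3],\qquad L_e=u^2,$$

where $\psi:R^2\to[-1/8,1/8]$ is unknown and $\frac12$-Lipschitz in each argument. Take one cell, $\hat f=2x+u$, $N=1$, $L_a=E_a=x^2$ and $K_{\hat f}(x)=-2x$. Assumptions 1 and 2 hold with $L_f=3$, $L=c_E=2$, $\bar\delta=1/8$, $\bar\mu=\alpha_N=1/4$ and $\alpha_p=1$. For $b=1/4$, the admissible inputs are those with $|2x+u|\le1/2$.

The optimum is $(x^*,0)$, where $x^*=-\psi(x^*,0)$. For each $x\in[-1,1]$, the solution $u$ of $f(x,u)=x^*$ is admissible and satisfies $|u|\le5|x-x^*|$. Thus $W(x)=6|x-x^*|$ verifies Assumption 3 with $\lambda=6$. Condition (27) holds with $c_1=2$, $c_2=0$ and $c_3=1$, where $\xi(u)$ is the solution of $x+u+\psi(x,u)=0$. Corollary 1 therefore applies to every such $\psi$.

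### 5.2 A family that limits every controller

Let $n$ and $m$ be arbitrary, let $\mathcal Z$ be the product of the unit balls of $R^n$ and $R^m$, and fix a unit vector $\mathbf e\in R^n$. For $a\in R^m$ with $\|a\|\le1/6$, define

$$f_a(x,u)=\phi_a(u)\mathbf e,\qquad\phi_a(u)=\max\{0,\ 2\|a\|^2-\|u-a\|\},\qquad L_e(x,u)=\|u\|^2-\mathbf e^{\mathrm T}x.$$

Take one cell, $\hat f=0$, $L_a=\|x\|^2+\|u\|^2$, $E_a=\|x\|^2$ and $K_{\hat f}=0$. For every $N$, Assumptions 1 and 2 hold with

$$L_f=c_E=1,\quad L=\tfrac12,\quad\bar\delta=\tfrac1{16},\quad\bar\mu=\alpha_N=\tfrac18,\quad\alpha_p=\tfrac14.$$

Every input in the unit ball is admissible. Since $\phi_a\le1/18<\bar\delta$, offline data with zero outputs are consistent with every $f_a$, however many there are.

We claim that

$$L_e(x,u)+\|f_a(x,u)-x\|\ge\|u\|^2-\phi_a(u)\ge-\|a\|^2+\tfrac12\|u-a\|^2.$$

The first inequality is immediate. Where $\phi_a(u)=0$, the second follows from $\|u-a\|^2\le2\|u\|^2+2\|a\|^2$. Elsewhere it follows from

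$$\|u\|^2-\phi_a(u)+\|a\|^2=\|u-a\|^2+2a^{\mathrm T}(u-a)+\|u-a\|\ge\|u-a\|^2.$$

The unique optimum is therefore $w_a^*=(2\|a\|^2\mathbf e,\,a)$, and (27) holds with $\xi=\phi_a\mathbf e$, $c_1=c_2=1$ and $c_3=1/2$. The constant input $a$ and $W(x)=\|x-2\|a\|^2\mathbf e\|$ show that $w_a^*$ is $1$-stabilizable. Corollary 1 thus holds with one constant for the whole family. By contrast, the controller of [1] applies $u_k=0$ at all times, because the zero sequence minimizes both $J_e$ and $J_a$. It keeps an offset of at least $\|a\|$ without any disturbance.

**Theorem 4.** Consider any deterministic causal controller that knows all the above data except $a$, and let $x_0=0$.

(a) For every $d\in(0,1/18]$, there are a plant $f_a$ and disturbances with $\|\delta_k\|\le d$ such that

$$\limsup_{k\to\infty}\|w_k-w_a^*\|\ge\sqrt{d/2}.$$

(b) Suppose that the controller achieves $w_k\to w_a^*$ on every undisturbed plant $f_a$. Then on the undisturbed plant $f_0$,

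$$\#\{k:\|w_k-w_0^*\|>\rho\}\ge(18\rho)^{-m}\qquad(0<\rho\le1/18).$$

For such a controller, the disturbance in (a) can be chosen to vanish after finitely many steps.

**Proof.** Let $(u_k)$ be the inputs generated on the undisturbed plant $f_0$, whose state stays at zero. On $f_a$, the disturbance $\delta_k=-\phi_a(u_k)\mathbf e$ produces the same states and hence the same inputs. Its norm is at most $2\|a\|^2$.

(a) Choose $\|a\|=\sqrt{d/2}$. Since $\|u_k-a\|+\|u_k+a\|\ge2\|a\|$, the claim holds for $f_a$ or for $f_{-a}$.

(b) By hypothesis $u_k\to0$. For $a\ne0$, some $k$ must have $\phi_a(u_k)>0$. Otherwise the same inputs would occur on the undisturbed plant $f_a$, where they must tend to $a$.

Hence every $a$ with $2\rho\le\|a\|\le3\rho$ is at distance less than $18\rho^2\le\rho$ from some input $u_k$, and this input has $\|u_k\|>\rho$. The balls of radius $18\rho^2$ about such inputs cover the annulus. Comparing volumes, their number is at least

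$$\frac{(3^m-2^m)\rho^m}{(18\rho^2)^m}\ge(18\rho)^{-m}.$$

Finally, for $a\ne0$ the function $\phi_a$ vanishes near the origin. Since $u_k\to0$, the disturbance used in (a) is eventually zero. $\Box$

**Remark 2.** Theorem 4 also explains the form of Theorem 2. In part (b) the undisturbed plant starts at its optimal state, and excursions still occur. The count (20) therefore cannot be replaced by an estimate $\|w_k-w^*\|\le\beta(\|x_0-x^*\|,k)+\gamma(d)$. Nor can $\sup_k\|\delta_k\|$ be replaced by $\limsup_k\|\delta_k\|$.

## 6 Conclusion

Two online Lipschitz regressions were added to LEMPC with a clustered predictor. Recursive feasibility and an ISS estimate were retained under the existing accuracy condition. When the optimal steady state of the plant is unique and $\lambda$-stabilizable, the ultimate bound is centered at that steady state and has no learning-error term. Under quadratic growth, this bound has the optimal worst-case order, and the time spent away from the optimum is optimal up to one logarithm.

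The scheme requires the constants $L_f$ and $\lambda$ and global solutions of nonconvex problems, and its transient constant is exponential in the dimensions. It has not been tested numerically. Adapting $\lambda$ online and closing the logarithmic gap remain open.
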